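# Optimal kernel estimators of the tail index under serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the tail index from the $k+1$ largest values of a regularly varying stationary sequence, assuming geometric $\beta$-mixing, an anti-clustering condition and polynomial growth of $k$. The tail process defines a spectral density. The classical variance factor of the Hill estimator is its arithmetic mean under a Cauchy law, and we show that the infimum over kernel estimators is its geometric mean. The ratio of the two can be arbitrarily large. When the bias is negligible, a kernel computed from the ranks does at least as well as this infimum. Our main result concerns sequences that contain an independent multiplicative noise with a smooth, light-tailed density, however small. For these, no measurable function of the $k+1$ largest order statistics improves on the geometric mean in the asymptotic minimax sense, even if the dependence structure is known. An example shows that the noise assumption cannot simply be dropped.

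**Keywords** Tail index · Hill estimator · Kernel-type estimators · Plug-in estimator · Clusters of extremes · Szegő's theorem · Convolution theorem

**AMS Subject Classification** 62G32 · 62G20 · 62M10

## 1 Introduction

Let $(Y_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of positive random variables. Suppose that its marginal distribution function $F$ is continuous and that, for some $\tau>0$,

$$\lim_{y\to\infty}\frac{1-F(\lambda y)}{1-F(y)}=\lambda^{-1/\tau},\qquad \lambda>0. \tag{$F.\tau$}$$

Write $Y_{1:n}\le\dots\le Y_{n:n}$ for the order statistics of $Y_1,\dots,Y_n$. Given an integer $k<n$, the bandwidth $h=k/n$ and a kernel $K$ on $(0,1]$, the estimator of Csörgő et al. (1985) is

$$\hat\tau_{n,h}(K)=\frac{\sum_{j=1}^{k}\frac jkK\left(\frac jk\right)\log(Y_{n-j+1:n}/Y_{n-j:n})}{\frac1k\sum_{j=1}^kK\left(\frac jk\right)}. \tag{1}$$

The kernel $K\equiv1$ gives the estimator of Hill (1975). Dony and Mason (2010) proved that (1) is consistent uniformly in the bandwidth for independent data, which justifies plug-in bandwidths. They also point out that the optimal kernel depends on unknown features of the distribution, so that in practice it is fixed in advance.

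For independent data, the choice of $K$ can only help with the bias, since the variance factor $\int_0^1K^2$ is smallest for Hill's kernel. Minimax bounds for that case are given by Drees (2001). For time series, the limit law of the Hill estimator goes back to Hsing (1991). Drees (2000) treated general smooth tail functionals, and Chavez-Demoulin and Guillou (2018) used kernels to reduce the bias. This leaves two questions. Which kernel has the least variance when extremes cluster? And can some other function of the top order statistics do better than every kernel?

We work under the following conditions, in which $C,c>0$ are constants.

- **(D.i)** As $y\to\infty$, the finite-dimensional laws of $((Y_t/Y_0)^{1/\tau})_t$ given $Y_0>y$ converge to those of a sequence $(W_t)$.
- **(D.ii)** The absolute regularity coefficients satisfy $\beta(t)\le Ce^{-ct}$.
- **(D.iii)** $\mathbb P(Y_t>y\mid Y_0>y)\le C\{e^{-ct}+(1-F(y))^c\}$ for all $t\ge1$ and $y>0$.

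Condition (D.i) is joint regular variation, and $(W_t^\tau)$ is the spectral tail process of Basrak and Segers (2009). The other two conditions hold for every $m$-dependent sequence. For $Y_t=A_tY_{t-1}+B_t$ with i.i.d. non-negative coefficients, (D.iii) follows from Markov's inequality when $\mathbb EA_1^s<1$ for some $0<s<1/\tau$. See Basrak et al. (2002) for (D.i) and (D.ii) in such models.

The bandwidth will satisfy

$$h\to0\quad\text{and}\quad k\ge n^{c}\ \text{ for some }c>0. \tag{2}$$

When the bias must be negligible we also assume:

- **(B)** For large $y$, $F^{-1}(1-1/y)=c_0y^\tau\exp\int_1^yb(s)s^{-1}ds$, and $\sqrt k\,b_n\to0$, where $b_n=\sup_{y\ge1/(2h)}|b(y)|$.

For real $\omega$ put $z=\frac12+i\omega$ and $0^z=0$, and define

$$f(\omega)=\sum_{t\in\mathbb Z}\mathbb EW_t^{z},\qquad \mu(d\omega)=\frac{d\omega}{2\pi(\frac14+\omega^2)},$$

$$A=\int f\,d\mu,\qquad G=\exp\int\log f\,d\mu .$$

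Let $\theta=\mathbb E[\max_tW_t/\sum_tW_t]$ be the candidate extremal index (Planinić and Soulier 2018). For $K\in L^2(0,1)$ set

$$\tilde K(z)=\int_0^1K(s)s^{z-1}ds,\qquad \sigma^2(K)=\frac1{2\pi}\int|\tilde K(z)|^2f(\omega)\,d\omega .$$

Finally, $\mathcal K$ is the Sobolev space of functions on $[0,1]$ with $K''\in L^2$ and $K(1)=K'(1)=0$, normed by $\|K\|=\|K''\|_2$. We write $\mathcal K_1=\{K\in\mathcal K:\int K=1\}$. Kernels may change sign.

**Theorem 1** *Assume $(F.\tau)$ and (D.i)–(D.iii). Then $f$ is bounded, continuous and non-negative, and the following hold.*

*(a) Under (2) and (B), $\sqrt k(\hat\tau_{n,h}(K)/\tau-1)\to_d N(0,\sigma^2(K))$ for each $K\in\mathcal K_1$.*

*(b) $\inf\{\sigma^2(K):K\in\mathcal K_1\}=\inf\{\sigma^2(K):K\in L^2,\ \int K=1\}=G$.*

*(c) $1/\theta\le G\le A=\sigma^2(1)=\sum_t\mathbb E\min(1,W_t)$. Moreover, $G=A$ if and only if $W_t\in\{0,1\}$ a.s. for every $t$.*

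The sum in (c) is the classical variance factor of the Hill estimator. So Hill's kernel can be improved as soon as a cluster may contain extremes of different sizes.

For the second question we suppose that the observations contain some noise.

- **(N)** $Y_t=V_t\varepsilon_t$, where $(V_t)$ satisfies $(F.\tau)$ and (D.i)–(D.iii), and the $\varepsilon_t$ are i.i.d. and independent of $(V_t)$. The variable $\log\varepsilon_0$ has a positive $C^1$ density $g$ with $\int(g+g'^2/g)(y)e^{\lambda y}dy<\infty$ for all $\lambda\ge0$.

This covers lognormal measurement errors of any positive size. It also covers absolute returns in stochastic volatility models with Gaussian innovations and a heavy-tailed volatility $(V_t)$ as above; compare Mikosch and Rezapour (2013). Our main result is the following.

**Theorem 2** *Assume (N) and (2). Then $(Y_t)$ satisfies $(F.\tau)$ and (D.i)–(D.iii); let $G$ be its constant. Let $T_n(Y)$ be any measurable function of $Y_{n-k:n},\dots,Y_{n:n}$.*

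*(a) Suppose that $T_n$ is equivariant, that is, $T_n(cy^p)=pT_n(y)$ for all $c,p>0$. Then every subsequential limit law of $\sqrt k(T_n(Y)/\tau-1)$ is the convolution of $N(0,G)$ with a probability measure.*

*(b) For arbitrary $T_n$, every $0<\delta<1$ and every bounded, continuous, non-decreasing loss $\ell$,*

$$\liminf_{n\to\infty}\ \sup_{|c-1|\le\delta,\ |p-1|\le\delta}\mathbb E\,\ell\left(\sqrt k\left|\frac{T_n(cY^p)}{p\tau}-1\right|\right)\ge\mathbb E\,\ell\big(|N(0,G)|\big).$$

All the sequences $cY^p$ have the same copula, so the bound applies even when the dependence is known. Under (B), Theorem 1 shows that it is sharp. Theorem 2 does not cover estimators that use the times of the observations. Nor does it cover noise that feeds back into $(V_t)$, as in GARCH returns.

Earlier improvements of Hill's estimator under dependence use a model. Resnick and Stărică (1997) apply it to the residuals of an autoregression; see Drees (2008) for a discussion. Outside extreme value theory, Kessler et al. (2001) study efficient estimation of a parametric marginal law of a Markov chain, and Bai and Hsing (2005) study the information left in a sample whose pairing has been lost. Part (a) has the form of Hájek's (1970) convolution theorem. Our proof uses a local expansion of the kind found in Stein's method (Bolthausen 1982), and (b) follows by the Hunt–Stein averaging device.

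Section 2 shows how to choose the kernel from the data and gives examples. Section 3 provides an expansion that is uniform in the kernel. Section 4 contains the key step, which is that every bounded function of the unordered exceedances correlates like a linear statistic. The theorems are proved in Section 5.

## 2 Plug-in kernels and examples

For $K\in L^2(0,1)$ define $w_K(x)=0$ for $x\le0$, and

$$w_K(x)=\int_0^xK(e^{-y})\,dy-K(e^{-x}),\qquad x>0 .$$

Let $R_t=\#\{1\le s\le n:Y_s\ge Y_t\}$ and $r=\lceil\log^3n\rceil$, and put

$$\hat\sigma_n^2(K)=\frac1k\sum_{j=1}^{\lfloor n/r\rfloor}\Bigg(\sum_{t=(j-1)r+1}^{jr}w_K\big(\log(k/R_t)\big)\Bigg)^2 .$$

Choose $\lambda_n\to0$ with $\lambda_n\ge1/\log n$. Let $\hat K_n$ be the unique minimizer of $\hat\sigma_n^2(K)+\lambda_n\|K\|^2$ over $\mathcal K_1$. It depends on the data only through the ranks.

**Theorem 3** *Assume $(F.\tau)$, (D.i)–(D.iii), (2), and (B) with $kb_n^2=o(\lambda_n)$. There are non-random $K_n\in\mathcal K_1$ and $s_n$, with $\limsup s_n^2\le G$, such that*

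$$\hat\tau_{n,h}(\hat K_n)=\hat\tau_{n,h}(K_n)+o_{\mathbb P}(k^{-1/2}),\qquad \hat\sigma_n^2(\hat K_n)=s_n^2+o_{\mathbb P}(1),$$

*and the Lévy distance between the law of $\sqrt k(\hat\tau_{n,h}(\hat K_n)/\tau-1)$ and $N(0,s_n^2)$ tends to zero. If (N) also holds, then $s_n^2\to G$.*

In the examples, $(W_t)$ is a random shift and multiple of a fixed sequence $(q_j)$ with $\max q_j=1$. Put $M(z)=\sum_jq_j^z$. Formula (13) below gives $f(\omega)=|M(z)|^2/M(1)$, and $1/\theta=M(1)$. By the Poisson–Jensen formula, $G=1/\theta$ if $M$ is bounded away from zero on $\operatorname{Re}z\ge\frac12$. The minimizing kernel then has $\tilde K(z)=M(1)/(zM(z))$. If $M$ has a zero with $\operatorname{Re}z>\frac12$, then $G>1/\theta$.

*Autoregression.* For a positive AR(1) sequence with coefficient $\varphi\in(0,1)$, we have $q_j=q^j$ for $j\ge0$, where $q=\varphi^{1/\tau}$. Hence

$$A=\frac{1+q}{1-q},\qquad G=\frac1{1-q},$$

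and $\sigma^2$ is minimized by $K=\mathbf I_{(q,1]}/(1-q)$. The best kernel discards the top $qk$ spacings.

*Unbounded gain.* Let $Y_t=\max_jq_jZ_{t-j}$ with i.i.d. standard Pareto $Z_t$, and choose the weights so that $M(z)=(1+4^{-z})^m$. Then $G=(5/4)^m$, while

$$M(1)A=\sum_{i,j}\min(q_i,q_j)\ge\sum_i\binom mi^24^{-i}\ge\frac{(3/2)^{2m}}{m+1}.$$

Thus $A/G\ge(36/25)^m/(m+1)$, which tends to infinity with $m$.

*Condition (N) cannot be omitted.* Take $Y_t=\max(Z_t,Z_{t-1}/2,Z_{t-2}/2)$ and $k=\lfloor n^{1/3}\rfloor$. Here $M(z)=1+2^{1-z}$ has zeros with real part 1, so $G>2$. With probability tending to one, the large $Z_t$ are well separated in time. The untied values among the $k$ largest $Y_t$ are then the $(\frac12+o_{\mathbb P}(1))k$ largest $Z_t$. By Rényi's representation and Anscombe's theorem, the Hill estimator based on them has variance factor $2<G$.

This improvement does not survive small measurement errors. Multiply any sequence satisfying our conditions by i.i.d. factors $\exp N(0,\tau^2\varsigma^2)$. Conditioning on the noise in (5) below shows that $f$ becomes $1+e^{-\varsigma^2|z|^2}(f-1)$. This lies between $1$ and $f$, so its geometric mean tends to $G$ as $\varsigma\to0$. Theorem 2 applies for every $\varsigma>0$.

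## 3 A uniform in kernel expansion

In this section we assume $(F.\tau)$, (D.i)–(D.iii) and (2). Constants $C,c$ may change from line to line, and $n$ is large.

Put $l=\lceil\log^2n\rceil$. If $m$ stretches of the sequence are separated by gaps of length at least $l$, their joint law is within $m\beta(l)$ of the product law in total variation. For $m\le n$ this error is smaller than any power of $1/n$.

Choose $y_n$ with $1-F(y_n)=h$, and set

$$x_t=\tau^{-1}\log(Y_t/y_n),\qquad S_n(x)=\mathbb P(x_0>x)/h,\qquad N(x)=\#\{1\le t\le n:x_t>x\},$$

$$\mathbb G_n(w)=k^{-1/2}\sum_{t=1}^n\{w(x_t)-\mathbb Ew(x_t)\}.$$

With $B(x)=e^{-x+|x|/10}$, regular variation and Potter's bounds give

$$S_n(x)\to e^{-x},\qquad S_n(x)\le CB(x)\ \ (x\in\mathbb R),\qquad S_n(x)\ge ce^{-1.1x}\ \ (x\ge0). \tag{3}$$

Let $L^2_+$ be the space $L^2((0,\infty),e^{-x}dx)$, its elements being extended by zero to $[-\infty,0]$. Define

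$$\Gamma(w,\tilde w)=\sum_t\mathbb E\int w(x)\tilde w(x+\log W_t)e^{-x}dx .$$

**Lemma 1** *For all $y,y'$ and $t$,*

$$|\operatorname{Cov}(\mathbf I\{Y_0>y\},\mathbf I\{Y_t>y'\})|\le Ce^{-c|t|}\sqrt{(1-F(y))(1-F(y'))}. \tag{4}$$

*Also $\mathbb E\sqrt{W_t}\le Ce^{-c|t|}$, and $\Gamma$ is a bounded form on $L^2_+$. If $w,\tilde w$ are Lipschitz and vanish on $(-\infty,0]$, then*

$$h^{-1}|\operatorname{Cov}(w(x_0),\tilde w(x_t))|\le Ce^{-c|t|}\int|w'|\sqrt B\int|\tilde w'|\sqrt B,$$

*and $\operatorname{Cov}(\mathbb G_n(w),\mathbb G_n(\tilde w))\to\Gamma(w,\tilde w)$.*

*Proof* Take $t\ge1$ and $c\le1$, and let $p\ge p'$ be the probabilities of the two events. The covariance is at most $Cp(e^{-ct}+p^c)$ in absolute value by (D.iii), and at most $Ce^{-ct}$ by (D.ii). Use the first bound if $p\le e^{-ct/2}$ and the second otherwise. This gives $Cpe^{-c^2t/2}$. The covariance is also bounded by $p'$, and the geometric mean of these two bounds yields (4).

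Given $Y_0>y$, the variable $Y_0/y$ is asymptotically Pareto and independent of $(W_t)$ (Basrak and Segers 2009, Theorem 3.1 and Corollary 3.2). Therefore

$$h^{-1}\operatorname{Cov}(\mathbf I\{x_0>x\},\mathbf I\{x_t>x'\})\to\mathbb E\min(e^{-x},W_te^{-x'}). \tag{5}$$

The limit is at most $e^{-x'}$, so $\mathbb EW_t\le1$. By (4), $\mathbb E\min(1,W_t)\le Ce^{-c|t|}$. Since $W=\min(1,W)\max(1,W)$, the Cauchy–Schwarz inequality gives the bound on $\mathbb E\sqrt{W_t}$. The $t$-th term of $\Gamma$ has norm at most $\mathbb E\sqrt{W_t}$.

For the last two claims, write $w(x_t)=\int w'(x)\mathbf I\{x_t>x\}dx$ and apply (3)–(5) with dominated convergence. □

**Lemma 2** *Let $w_n$ vanish on $(-\infty,0]$ and have Lipschitz constant at most $\log n$. If $\operatorname{Var}\mathbb G_n(w_n)\to s^2$ along a subsequence, then $\mathbb G_n(w_n)\to_dN(0,s^2)$ along it.*

*Proof* Split the sample into blocks of length $\lfloor k^{1/4}\rfloor$ separated by gaps of length $l$. Replace $w_n(x)$ by $w_n(x\wedge\log n)$, and delete the gaps and the incomplete block. By Lemma 1 this changes $\mathbb G_n(w_n)$ by $o(1)$ in $L^2$, and the covariances between different blocks sum to $o(1)$.

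The blocks may now be treated as independent. Each contributes at most $2k^{-1/4}\log^2n\to0$ in absolute value, so Lindeberg's theorem applies. □

The standard Pareto sequence $Y_t^\circ=1/(1-F(Y_t))$ satisfies our conditions with $\tau=1$ and the same $(W_t)$. We mark its quantities by $\circ$.

**Proposition 1** *For each $K\in\mathcal K_1$ there are constants $m_n\to1$ with*

$$\sqrt k\big(\hat\tau_{n,h}(K)/\tau-m_n\big)=\mathbb G_n(w_K)+o_{\mathbb P}(1). \tag{6}$$

*Under (B), uniformly over $K\in\mathcal K_1$ with $\|K\|\le\log n$,*

$$\sqrt k\big(\hat\tau_{n,h}(K)/\tau-1\big)=\mathbb G_n^\circ(w_K)+\|K\|\,O_{\mathbb P}(k^{-1/4}+\sqrt k\,b_n). \tag{7}$$

*Moreover, $\sup\{|\mathbb G^\circ_n(w_K)|:K\in\mathcal K,\ \|K\|\le1\}=O_{\mathbb P}(1)$.*

*Proof* Let $\Psi(s)=sK(s)$ on $[0,1]$ and $\Psi=0$ beyond. The supremum and the Hölder constant of order $\frac12$ of $\Psi'$ are at most $C\|K\|$, and $w_K'(x)=\Psi'(e^{-x})$.

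The denominator of (1) is $1+O(\|K\|/k)$, and the numerator is $\tau\int\Psi(N(x)/k)dx$. By (4), $\operatorname{Var}N(x)\le CkS_n(x)$. Hence $N(-1)\ge k$ with probability tending to one, and then

$$\left|\int\{\Psi(N/k)-\Psi(S_n)-\Psi'(S_n)(N/k-S_n)\}dx\right|\le C\|K\|\int_{-1}^\infty|N/k-S_n|^{3/2}dx .$$

The last integral is $O_{\mathbb P}(k^{-3/4})$. Take $m_n=\int\Psi(S_n)dx$, which tends to $\int K=1$. By dominated convergence, replacing $\Psi'(S_n)$ by $w_K'$ costs $o_{\mathbb P}(k^{-1/2})$. This proves (6).

For $Y^\circ$ no replacement is needed and $m_n=1$, so (7) holds for that sequence without the bias term. Under (B), with probability tending to one, each of the top $k$ log-spacings of $Y$ equals that of $Y^\circ$ times a factor in $[\tau-b_n,\tau+b_n]$. The resulting change in the numerator is at most $Cb_n\|K\|\int_{-1}^\infty N^\circ/k\,dx$, which is $b_n\|K\|O_{\mathbb P}(1)$. This proves (7).

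The supremum is at most $Ck^{-1/2}\int_0^\infty|N^\circ-\mathbb EN^\circ|dx=O_{\mathbb P}(1)$. □

## 4 A projection result for unordered exceedances

Assume now (N) and (2). The multivariate Breiman lemma (Basrak et al. 2002, Proposition A.1) shows that $(Y_t)$ satisfies $(F.\tau)$ and (D.i). Condition (D.ii) is inherited from $(V_t)$. So is (4), by conditioning on the noise and using Jensen's inequality, and (4) implies (D.iii).

After taking a power and moving a constant into $V_t$, we may suppose that $\tau=1$ and $\mathbb E\varepsilon_0=1$. Put $v_t=\log(V_t/y_n)$ and $g_v=g(\cdot-v)$. Given $V=(V_t)$, the $x_t$ are independent with densities $g_{v_t}$. Breiman's lemma gives $\mathbb P(V_0>y)\sim\mathbb P(Y_0>y)$. Thus (3)–(5) hold for $(v_t)$ too, with the tail process of $V$.

Let $\Pi_n$ be the unordered collection of the positive values among $x_1,\dots,x_n$. Call a smooth function $\psi$ *admissible* if $\psi'$ is bounded and $\psi$ vanishes on a left half-line. For such $\psi$ define the score

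$$\mathbb S_n(\psi)=-k^{-1/2}\sum_{t=1}^n\frac{(\psi g_{v_t})'(x_t)}{g_{v_t}(x_t)} .$$

The summands are independent and centered given $V$. Conditioning on the noise and using (3) and (N), we get

$$\limsup_n\mathbb E\,\mathbb S_n(\psi)^2\le C\int(\psi^2+\psi'^2)e^{-x}dx, \tag{8}$$

where $C$ depends only on $g$.

**Proposition 2** *Let $H_n$ be measurable functions of $\Pi_n$ with $|H_n|\le1$. Every subsequence has a further subsequence along which, for some $\phi\in L^2_+$,*

$$\mathbb E[H_n\mathbb S_n(\psi)]\to-\int_0^\infty\phi(x)\,(\psi(x)e^{-x})'dx,\qquad \mathbb E[H_n\mathbb G_n(w_K)]\to\Gamma(w_K,\phi)$$

*for all admissible $\psi$ and all $K\in\mathcal K$. The norm of $\phi$ is bounded by a constant depending only on $g$.*

The point is that one function $\phi$ governs both limits, although $H_n$ has no regularity. The proof rests on the fact that an extra point is hard to detect in $\Pi_n$.

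Finite signed measures on the finite point configurations in $(0,\infty)$ form a commutative Banach algebra. The product is convolution with respect to superposition, the norm $\|\cdot\|_{TV}$ is total variation, and the unit $1$ is the point mass at the empty configuration. For an integrable function $u$ put

$$[u]=\int_0^\infty u(x)(\delta_{\{x\}}-1)\,dx,\qquad |u|_*^2=\int_0^\infty u(x)^2e^{4x/3}dx .$$

For $J\subset\{1,\dots,n\}$, the conditional law given $V$ of the exceedances with indices in $J$ is $Q_J=\prod_{s\in J}(1+[g_{v_s}])$.

**Lemma 3** *If $|J|\ge n/3$, there is a function $\Lambda_J$ of $(v_s)_{s\in J}$ with $\mathbb E\Lambda_J^2\le C/k$ such that $\|Q_J[u]\|_{TV}\le C\Lambda_J|u|_*$ for all $u$.*

*Proof* For $i\ge0$ let $n_i=\#\{s\in J:i<v_s\le i+1\}$. Regular variation gives $\mathbb En_i\ge cn\mathbb P(v_0>i)$, and (4) gives $\operatorname{Var}n_i\le Cn\mathbb P(v_0>i)$. By Chebyshev's inequality and (3), $\mathbb E(1+n_i)^{-1}\le Ce^{1.1i}/k$. Therefore

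$$\Lambda_J=\sum_{i\ge0}e^{-0.6i}(1+n_i)^{-1/2}$$

satisfies $\mathbb E\Lambda_J^2\le C/k$.

Suppose first that $u$ is supported in $(i-1,i+1]$ and has integral zero. Let $d_i$ be the uniform density on this interval. There is $c_1\in(0,1)$ with $g_v\ge c_1d_i$ whenever $i<v\le i+1$. Hence $Q_J$ is a mixture of probability measures having $(1+[d_i])^m$ as a factor, where $m$ is binomial $(n_i,c_1)$ and the other factor is a probability measure.

By symmetry, $(1+[d_i])^m[u]$ is the image of the signed measure

$$\frac{2}{m+1}\sum_{j=0}^mu(\xi_j)\ \prod_{j=0}^md_i(\xi_j)\,d\xi_j .$$

Its norm is at most $\sqrt2\,\|u\|_2/\sqrt{m+1}$. Since $\mathbb E(m+1)^{-1}\le1/(c_1(1+n_i))$, we get $\|Q_J[u]\|_{TV}\le C\|u\|_2(1+n_i)^{-1/2}$.

Next let $u$ be supported in $(j,j+1]$, $j\ge0$, with integral $\bar u$. With $e_i=\mathbf I_{(i,i+1]}$,

$$u=(u-\bar ue_j)+\bar u\sum_{i=0}^j(e_i-e_{i-1})+\bar ue_{-1},$$

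and $[e_{-1}]=0$. The first case gives $\|Q_J[u]\|_{TV}\le C\Lambda_Je^{0.6j}\|u\|_2$. For general $u$, sum over $j$ and use the Cauchy–Schwarz inequality, noting that $0.6<2/3$. □

*Proof of Proposition 2* We may take $H_n$ real.

**Step 1: a local expansion.** Let $k^{-1/2}\sum_t\rho_t$ denote either $\mathbb S_n(\psi)$ with $\psi\in C_c^\infty(\mathbb R)$, or $\mathbb G_n(w)$ with $w\in C_c^\infty(0,\infty)$. In both cases $\rho_t=\rho(v_t,x_t)$ is centered. Put

$$u_v=\rho(v,\cdot)g_v,\qquad \bar\rho_t=\int u_{v_t},\qquad a(v)=\min(e^{2v/3},e^{2v}).$$

By (N), $g$ is bounded, $g'$ is integrable, and $(g^2+g'^2)e^{\lambda y}$ is integrable for all $\lambda\ge0$. Taking $\lambda=4/3$ and $\lambda=4$ gives

$$\|u_v\|_1\le C,\qquad |g_v|_*+|g_v'|_*+|u_v|_*\le Ca(v). \tag{9}$$

Since $8/9<9/10$, (3) yields $\mathbb Ea(v_0)^{4/3}\le Ch$.

Fix $l<t\le n-l$. Let $J=\{s:|s-t|>2l\}$, $\Delta_t=[u_{v_t}]$, and $\Delta_s=[g_{v_s}]$ for $s\ne t$, all indices lying in $\{1,\dots,n\}$. Then $\mathbb E[H_n\rho_t\mid V]$ is the integral of $H_n$ against

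$$Q_J(\bar\rho_t+\Delta_t)\prod_{0<|s-t|\le2l}(1+\Delta_s)=Q_J\Big(\bar\rho_t+\Delta_t+\bar\rho_t\sum_{0<|s-t|\le2l}\Delta_s+\mathcal R\Big). \tag{10}$$

Each $1+\Delta_s$ with $s\neq t$ is a probability measure. Telescoping the product twice therefore shows that $\mathcal R$ is a sum of $O(l^2)$ terms, each equal to some $\Delta_s\Delta_{s'}$ times a measure of norm at most $C$.

Choose disjoint sets $J_1,J_2$ of size at least $n/3$ among the indices at distance more than $3l$ from $t$. By Lemma 3 and (9),

$$\|Q_J\Delta_s\Delta_{s'}\|_{TV}\le\|Q_{J_1}\Delta_s\|_{TV}\|Q_{J_2}\Delta_{s'}\|_{TV}\le C\big(1\wedge\Lambda_{J_1}a(v_s)\big)\big(1\wedge\Lambda_{J_2}a(v_{s'})\big).$$

Use mixing to make $(\Lambda_{J_1},\Lambda_{J_2})$ independent of $(v_s,v_{s'})$, and then use $1\wedge x\le x^{2/3}$. The expectation is at most $Chk^{-2/3}$. So $\mathcal R$ contributes $O(l^2hk^{-2/3})$ to $\mathbb E[H_n\rho_t]$.

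In (10), consider the term $Q_J\bar\rho_t$ and the terms with $l<|s-t|\le2l$. Each contributes $O(\beta(l))$, because $\bar\rho_t$ is a bounded centered function of $v_t$. In the remaining terms we may replace $Q_J$ by $\mathbb EQ_J$, again at a cost $O(\beta(l))$ each.

Let $\Pi_J$ denote the exceedances with indices in $J$, and set

$$\phi_{n,t}(x)=\mathbb E\big[H_n(\Pi_J+\{x\})-H_n(\Pi_J)\big]\,\mathbf I\{x>0\}.$$

We have shown that

$$\mathbb E[H_n\rho_t]=\sum_{|s-t|\le l}\mathbb E[\rho_t\phi_{n,t}(x_s)]+O(l^2hk^{-2/3}).$$

Put $\phi_n=(\sqrt k/n)\sum_{l<t\le n-l}\phi_{n,t}$. The $2l$ omitted indices contribute $O(l/\sqrt k)$, so stationarity gives

$$\mathbb E\Big[H_nk^{-1/2}\sum_{t=1}^n\rho_t\Big]=\frac1h\sum_{|s|\le l}\mathbb E[\rho_0\phi_n(x_s)]+O(l^2k^{-1/6}). \tag{11}$$

The function $\phi_n$ does not depend on $\rho$. By Lemma 3, $|\int\phi_nu|\le C|u|_*$. Along a further subsequence, therefore, $\phi_n$ converges weakly to some $\phi$ in $L^2((0,\infty),e^{-4x/3}dx)$.

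**Step 2: the limit of (11).** The maps $v\mapsto g_v$ and $v\mapsto g'_v$ are continuous for $|\cdot|_*$. By (3) and (9), in that norm,

$$h^{-1}\mathbb Eg_{v_0}\to\int g_ve^{-v}dv=e^{-x},\qquad h^{-1}\mathbb Eg'_{v_0}\to-e^{-x}.$$

So the term $s=0$ in (11) tends to $-\int\phi\,(\psi e^{-x})'$ for the score. For $\mathbb G_n(w)$ it tends to $\int\phi\,we^{-x}$, since the centering constant is $O(h)$. For the score, all the other terms vanish.

For $\mathbb G_n(w)$ and $s\ne0$, the term equals

$$\frac1h\iint\Big(\int w'g_y\Big)\Big(-\int\phi_ng'_{y'}\Big)\operatorname{Cov}(\mathbf I\{v_0>y\},\mathbf I\{v_s>y'\})\,dy\,dy'.$$

The first bracket is bounded by $C\min(1,e^{2y})$. The second converges pointwise and is bounded by $Ca(y')$. Taking the geometric mean of (4) and the trivial bound $\mathbb P(v_s>y')$, we see that the covariance is bounded by $Che^{-c|s|}B(y)^{1/4}B(y')^{3/4}$. Since $\frac23<\frac34\cdot\frac9{10}$, the product of these bounds is integrable, and it is summable in $s$.

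By (5) and dominated convergence, the right side of (11) thus converges to a continuous linear functional of $\phi$. Running the same computation with a fixed $\tilde w\in C_c^\infty(0,\infty)$ in place of $\phi_n$, and using Lemma 1, shows that this functional takes the value $\Gamma(w,\tilde w)$ at $\tilde w$. By density it agrees with $\Gamma(w,\cdot)$ on $L^2_+$.

**Step 3: $\phi$ belongs to $L^2_+$.** Fix a smooth $0\le\chi\le1$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Given $u\in C_c^\infty(0,\infty)$, take

$$\psi(x)=-\chi(x)e^x\int_x^\infty u .$$

Then $\psi\in C_c^\infty(\mathbb R)$, and $(\psi e^{-x})'=u$ on $(0,\infty)$. Young's inequality gives $\int(\psi^2+\psi'^2)e^{-x}\le C\int u^2e^x$. Step 2 and (8) now yield $|\int\phi u|^2\le C\int u^2e^x$, with $C$ depending only on $g$. This is the asserted bound on $\phi$.

Finally, (8) and Lemma 1 let us approximate an admissible $\psi$, and $w_K$, by compactly supported smooth functions on both sides of the two limits. □

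## 5 Proofs of the theorems

*Proof of Theorem 1* By Lemma 1, the series defining $f$ converges uniformly. Write $\hat w(z)=\int w(x)e^{-zx}dx$. The transform of $w(\cdot+\log W)$ is $W^z\hat w(z)$, so Plancherel's theorem gives

$$\Gamma(w,w)=\frac1{2\pi}\int|\hat w(z)|^2f(\omega)\,d\omega .$$

Now $\hat w_K(z)=(1/z-1)\tilde K(z)$, and $|1/z-1|=1$ on $\operatorname{Re}z=\frac12$. Hence $\Gamma(w_K,w_K)=\sigma^2(K)$. Part (a) follows from (7) and Lemmas 1 and 2.

The map $\zeta=1-1/z$ sends the half-plane $\operatorname{Re}z>\frac12$ to the unit disc, the point $1$ to $0$, and $\mu$ to normalized arc length. By the Paley–Wiener theorem, $K\mapsto z\tilde K(z)$ is then an isometry of complex $L^2(0,1)$ onto the Hardy space $H^2$ of the disc. Passing from $K$ to $w_K$ is multiplication by $-\zeta$. It follows that

$$K\mapsto w_K\ \text{ is an isometry onto }\Big\{w\in L^2_+:\int we^{-x}=0\Big\},\qquad\int xw_Ke^{-x}=\int K. \tag{12}$$

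The time-change formula (Basrak and Segers 2009, Theorem 3.1) states that

$$\mathbb E[W_s\Phi(W)]=\mathbb E[\Phi((W_{t-s})_t)\mathbf I\{W_{-s}>0\}]$$

for measurable $\Phi$ that are homogeneous of degree zero, whenever the expectations exist. Apply it to $\Phi(W)=W_0^{\bar z}\sum_tW_t^z/\sum_tW_t$ and sum over $s$. Lemma 1 ensures absolute convergence, and we obtain

$$f(\omega)=\mathbb E\,\frac{|\sum_tW_t^z|^2}{\sum_tW_t}. \tag{13}$$

So $f$ is non-negative and even.

Szegő's theorem (Hoffman 1962, Chapter 4) says that, for a bounded weight $f\ge0$ on the circle, the infimum of $\int|P|^2f$ over $P\in H^2$ with $P(0)=1$ equals $\exp\int\log f$. We have $\sigma^2(K)=\int|z\tilde K|^2f\,d\mu$. As $f$ is even, taking the real part of $K$ does not increase this. Since $\mathcal K$ is dense in $L^2$, part (b) follows.

For (c), let $W^*=\max_tW_t$ and $M(z)=\sum_t(W_t/W^*)^z$. Almost surely $M$ is bounded and analytic in the half-plane. If $\int K=1$, then (13) gives

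$$\sigma^2(K)=\mathbb E\Big[\frac1{M(1)}\int|z\tilde KM|^2d\mu\Big]\ge\mathbb EM(1)\ge\frac1\theta .$$

Also $\int W^zd\mu=\min(1,W)$, which gives the formula for $A$. By Jensen's inequality $G\le A$, with equality exactly when $f$ is constant. But $f$ is the Fourier transform of the positive measure $\sum_t\mathbb E[\sqrt{W_t};\ \log W_t\in\cdot\,]$. It is constant exactly when this measure is concentrated at zero. □

*Proof of Theorem 2(a)* We use the normalization of Section 4 and work along a subsequence on which $\sqrt k(T_n-1)\to_d\xi$.

First suppose that, for some $\kappa<1$, $T_n$ depends only on the $\lfloor\kappa k\rfloor+1$ largest values. Fix $\epsilon>0$, and choose $K\in\mathcal K_1$ vanishing near 1 with $\sigma^2(K)\le G+\epsilon^2$. Increasing $\kappa$, we may suppose that $K=0$ on $[\kappa,1]$. Put

$$Z_n=\sqrt k\log|\hat\tau_{n,h}(K)/m_n|,\qquad D_n=\sqrt k\log|T_n|-Z_n .$$

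By (6), $Z_n=\mathbb G_n(w_K)+o_{\mathbb P}(1)$. Along a further subsequence, $(Z_n,D_n)\to_d(Z,D)$ with $Z+D\stackrel d=\xi$. Let $\varphi(s,t)=\mathbb Ee^{isZ+itD}$.

The event $E_n=\{N(0)\ge\lfloor\kappa k\rfloor+1\}$ has probability tending to one. For fixed $s,t$, let

$$H_n=e^{isZ_n+itD_n}\mathbf I_{E_n},$$

with $H_n=0$ if either estimator vanishes. This is a function of $\Pi_n$. Let $\phi$ be given by Proposition 2.

For admissible $\psi$, let $\Phi_\vartheta$ be the flow of the vector field $\psi$, applied to every $x_t$. Since $\|(\psi g_v)'\|_1\le C(1+v_+)$, the conditional densities of the transformed variables are differentiable in $L^1$, with derivative $-(\psi g_v)'$ at $\vartheta=0$. Hence, for any bounded measurable $H$,

$$\frac d{d\vartheta}\Big|_{\vartheta=0}\mathbb E[H\circ\Phi_\vartheta]=\sqrt k\,\mathbb E[H\,\mathbb S_n(\psi)]. \tag{14}$$

Take $\psi=\chi$. For $\vartheta>0$ the flow preserves order and translates the positive points. By equivariance, it leaves $H_n$ unchanged on $E_n$. Thus $|H_n\circ\Phi_\vartheta-H_n|\le\mathbf I_{E_n}\circ\Phi_\vartheta-\mathbf I_{E_n}$, and (14) and (8) give

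$$|\mathbb E[H_n\mathbb S_n(\chi)]|\le\mathbb E[\mathbf I_{E_n}\mathbb S_n(\chi)]=-\mathbb E[\mathbf I_{E_n^c}\mathbb S_n(\chi)]\to0 .$$

So $\int\phi e^{-x}=0$.

Next take $\psi=x\chi$. This flow fixes zero and multiplies the positive points by $e^\vartheta$. It preserves $E_n$, and on $E_n$ it preserves $D_n$ and adds $\sqrt k\,\vartheta$ to $Z_n$. Now (14) gives $\mathbb E[H_n\mathbb S_n(x\chi)]=is\,\mathbb EH_n$. Therefore

$$\int\phi(x)(x-1)e^{-x}dx=is\varphi(s,t).$$

By (12), $\phi=w_L$ for some $L$ with $\|L\|_2\le C$ and $\int L=is\varphi(s,t)$. Here $C$ does not depend on $\epsilon$, $s$ or $t$.

By Theorem 1(b), the bilinear form $\Gamma(w_K,w_L)-G\int K\int L$ is positive semi-definite on real functions. Applying the Cauchy–Schwarz inequality to the real and imaginary parts of $L$ gives

$$\Big|\Gamma(w_K,\phi)-G\int L\Big|\le C\epsilon .$$

Since $\mathbb G_n(w_K)$ is bounded in $L^2$, Proposition 2 also gives $\Gamma(w_K,\phi)=\mathbb E[Ze^{isZ+itD}]$. We conclude that, for all $s,t$,

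$$|\partial_s\varphi(s,t)+Gs\,\varphi(s,t)|\le C\epsilon .$$

Multiply by $e^{Gs^2/2}$ and integrate from $s=0$ to $s=t$. This yields

$$\big|e^{Gt^2/2}\,\mathbb Ee^{it\xi}-\mathbb Ee^{itD}\big|\le C\epsilon|t|e^{Gt^2/2}.$$

Letting $\epsilon\to0$ exhibits the continuous function $e^{Gt^2/2}\mathbb Ee^{it\xi}$ as a pointwise limit of characteristic functions. By Lévy's continuity theorem it is itself a characteristic function, as required.

If $T_n$ uses all $k+1$ largest values, apply this result with $\lceil k/\kappa\rceil$ in place of $k$. It shows that $e^{\kappa Gt^2/2}\mathbb Ee^{it\xi}$ is a characteristic function for every $\kappa<1$. Now let $\kappa\uparrow1$. □

*Proof of Theorem 2(b)* Let $K(s)=3(1-s)^2$ and $\hat p=\hat\tau_{n,h}(K)/(\tau m_n)$. This statistic is equivariant and a.s. positive, and $\hat p=1+O_{\mathbb P}(k^{-1/2})$ by (6).

If $T_n$ is equivariant, so is its projection onto the interval $[\tau\hat pe^{-R/\sqrt k},\tau\hat pe^{R/\sqrt k}]$. The projected estimator has tight normalized error. The projection does not increase the error when the interval contains $\tau$, and the probability of this is asymptotically close to one for large $R$. Part (a) and Anderson's inequality therefore give, for every equivariant $T_n$,

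$$\liminf_n\mathbb E\,\ell(\sqrt k\,|T_n(Y)/\tau-1|)\ge\mathbb E\,\ell(|N(0,G)|). \tag{15}$$

Now let $T_n$ be arbitrary. The maps $\gamma:y\mapsto cy^p$ form a group; write $p(\gamma)=p$. Define the random group element

$$\hat\gamma:y\mapsto Y_{n-k:n}(y/y_n)^{\hat p}.$$

Applying $\gamma$ to the data turns $\hat\gamma$ into $\gamma\hat\gamma$. Also $\hat\gamma$ tends to the identity in probability, because $Y_{n-k:n}/y_n\to_{\mathbb P}1$ and $\log y_n=O(\log n)=o(\sqrt k)$.

For each fixed $\gamma$, the estimator

$$T_{n,\gamma}(Y)=T_n(\gamma\hat\gamma^{-1}Y)/p(\gamma\hat\gamma^{-1})$$

is equivariant, and so satisfies (15). Let $\gamma$ be uniform on $\{|c-1|\le\delta,\ |p-1|\le\delta\}$ and independent of the data. The conditional law of $\gamma\hat\gamma^{-1}$ given the data tends to the law of $\gamma$ in total variation, in probability. Hence the average over $\gamma$ of the risk of $T_n$ at $\gamma Y$ differs by $o(1)$ from the average risk of $T_{n,\gamma}$ at $Y$. Fatou's lemma completes the proof. □

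*Proof of Theorem 3* Let $\sigma_n^2(K)=\operatorname{Var}\mathbb G_n^\circ(w_K)$. We first show that

$$\sup_{K\in\mathcal K,\ \|K\|\le1}|\hat\sigma_n^2(K)-\sigma_n^2(K)|=O_{\mathbb P}(1/r). \tag{16}$$

Put $U_t=1-F(Y_t)$, so that $x_t^\circ=\log(k/(nU_t))$. Define $\tilde\sigma_n^2$ like $\hat\sigma_n^2$, with $x_t^\circ$ in place of $\log(k/R_t)$. By (12), $\mathbb Ew_K(x_t^\circ)=0$. Lemma 1 then gives $|\mathbb E\tilde\sigma_n^2(K)-\sigma_n^2(K)|\le C\|K\|^2/r$.

Since $|w_K(x)|\le Cx_+\|K\|$, the $j$-th block sum has the form $\langle K,\eta_j\rangle$, where $\eta_j\in\mathcal K$ and $\mathbb E\|\eta_j\|^4\le Cr^4h$. The odd blocks may be treated as independent, and so may the even blocks. A variance computation for $k^{-1}\sum_j\eta_j\otimes\eta_j$ in the Hilbert–Schmidt norm gives

$$\sup_{\|K\|\le1}|\tilde\sigma_n^2(K)-\mathbb E\tilde\sigma_n^2(K)|=O_{\mathbb P}(r^{3/2}k^{-1/2}).$$

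To pass to the ranks, use (4) on a grid of mesh $k^{2/3}$, together with monotonicity. This gives

$$\sup_{0\le y\le2k}|\#\{t\le n:nU_t\le y\}-y|=O_{\mathbb P}(k^{2/3}).$$

Consider $\sum_t\{\log_+(k/R_t)-(x_t^\circ)_+\}^2$. With probability tending to one, the indices with $nU_t>2k$ contribute nothing. The $O_{\mathbb P}(k^{5/6})$ indices with $nU_t\le k^{5/6}$ contribute $O_{\mathbb P}(\log^2n)$ each, uniformly. The other $O_{\mathbb P}(k)$ indices contribute $O_{\mathbb P}(k^{-1/3})$ each, uniformly. So the sum is $O_{\mathbb P}(k^{5/6}\log^2n)$. The Cauchy–Schwarz inequality within blocks now gives $|\hat\sigma_n(K)-\tilde\sigma_n(K)|\le\|K\|\,O_{\mathbb P}(k^{-1/13})$, and (16) follows.

Let $K_n$ minimize $\sigma_n^2(K)+\lambda_n\|K\|^2$ over $\mathcal K_1$, and put $s_n^2=\sigma_n^2(K_n)$. Comparing with fixed kernels and using Theorem 1(b), we get

$$\limsup_n\,(s_n^2+\lambda_n\|K_n\|^2)\le G .$$

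In particular $\|K_n\|=O(\lambda_n^{-1/2})$.

Write $\hat\Sigma_n$ and $\Sigma_n$ for the bilinear forms of $\hat\sigma_n^2$ and $\sigma_n^2$, and let $d=\hat K_n-K_n$. Subtracting the two first-order conditions in the direction $d$ gives

$$\hat\sigma_n^2(d)+\lambda_n\|d\|^2=(\Sigma_n-\hat\Sigma_n)(K_n,d).$$

By (16), $\|d\|=O_{\mathbb P}(r^{-1}\lambda_n^{-3/2})=o_{\mathbb P}(1)$. Together with (16), this shows that $\hat\sigma_n^2(\hat K_n)-s_n^2\to_{\mathbb P}0$.

Since $kb_n^2=o(\lambda_n)$, Proposition 1 shows that the normalized errors of $\hat\tau_{n,h}(\hat K_n)$ and $\hat\tau_{n,h}(K_n)$ both equal $\mathbb G_n^\circ(w_{K_n})+o_{\mathbb P}(1)$. Lemma 2 gives the normal approximation. Under (N), Theorem 2(a) applied to $\hat\tau_{n,h}(K_n)$ forces $\liminf s_n^2\ge G$. □

## References

Bai, Z., Hsing, T.: The broken sample problem. Probab. Theory Relat. Fields **131**, 528–552 (2005)

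Basrak, B., Davis, R.A., Mikosch, T.: Regular variation of GARCH processes. Stoch. Process. Appl. **99**, 95–115 (2002)

Basrak, B., Segers, J.: Regularly varying multivariate time series. Stoch. Process. Appl. **119**, 1055–1080 (2009)

Bolthausen, E.: On the central limit theorem for stationary mixing random fields. Ann. Probab. **10**, 1047–1050 (1982)

Chavez-Demoulin, V., Guillou, A.: Extreme quantile estimation for β-mixing time series and applications. Insur. Math. Econ. **83**, 59–74 (2018)

Csörgő, S., Deheuvels, P., Mason, D.M.: Kernel estimates of the tail index of a distribution. Ann. Stat. **13**, 1050–1077 (1985)

Dony, J., Mason, D.M.: Uniform in bandwidth consistency of kernel estimators of the tail index. Extremes **13**, 353–371 (2010)

Drees, H.: Weighted approximations of tail processes for β-mixing random variables. Ann. Appl. Probab. **10**, 1274–1301 (2000)

Drees, H.: Minimax risk bounds in extreme value theory. Ann. Stat. **29**, 266–294 (2001)

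Drees, H.: Some aspects of extreme value statistics under serial dependence. Extremes **11**, 35–53 (2008)

Hájek, J.: A characterization of limiting distributions of regular estimates. Z. Wahrsch. Verw. Geb. **14**, 323–330 (1970)

Hill, B.M.: A simple general approach to inference about the tail of a distribution. Ann. Stat. **3**, 1163–1174 (1975)

Hoffman, K.: Banach Spaces of Analytic Functions. Prentice-Hall, Englewood Cliffs (1962)

Hsing, T.: On tail index estimation using dependent data. Ann. Stat. **19**, 1547–1569 (1991)

Kessler, M., Schick, A., Wefelmeyer, W.: The information in the marginal law of a Markov chain. Bernoulli **7**, 243–266 (2001)

Mikosch, T., Rezapour, M.: Stochastic volatility models with possible extremal clustering. Bernoulli **19**, 1688–1713 (2013)

Planinić, H., Soulier, P.: The tail process revisited. Extremes **21**, 551–579 (2018)

Resnick, S., Stărică, C.: Asymptotic behavior of Hill's estimator for autoregressive data. Stoch. Models **13**, 703–721 (1997)
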